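\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dlog}{dlog}

\title{Zero-Inflated Logistic Regression with Shared Discrete Covariates:\\
A Necessary and Sufficient Support Condition for Generic Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

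\begin{document}
\maketitle

\begin{abstract}
In a zero-inflated logistic regression model with shared design, the event probability is a product of two logistic functions of the same $d$-dimensional covariate vector.
Tomo, Eguchi and Yoneoka proved that, outside a null set of parameters, the two coefficient vectors are identified up to exchange.
Their support condition requires a continuous covariate and excludes every finite design.
This paper replaces it by a condition that is both necessary and sufficient.
We consider any support in which rational points are dense, such as a set of categorical or rounded covariate values, and whose size is not exactly $2d$.
We prove that almost every parameter pair is globally identified up to exchange if and only if the support contains two disjoint bases after the removal of any one point and is not covered by two complementary proper subspaces.
Local identifiability holds almost everywhere if and only if the support contains two disjoint bases.
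Consequently, a full binary design is generically identifiable if and only if it has at least four covariates, and $2d+1$ observed values of continuous covariates suffice almost surely.
\end{abstract}

\section{Introduction}

A binary response may be zero because the event did not occur, or because the subject was insusceptible or the event went unrecorded.
The zero-inflated logistic regression model gives each of these mechanisms its own logistic regression \citep{hall,diop}.
When the same covariates enter both regressions, exchanging the two coefficient vectors leaves the distribution unchanged.
The basic question is whether this is the only ambiguity.

For continuous covariates the answer is known to be positive.
\citet{shajarisales} and \citet{furmanczyk} proved it, in the language of positive-unlabeled learning, for covariates that fill a Euclidean space.
\citet{tomo} proved it for open supports, and for mixed supports with at least one continuous covariate.

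Many data sets contain no continuous covariate, and every realized design matrix has finitely many rows.
The results above do not cover these cases.
In particular, \citet{tomo} observed unstable posterior samples for a design with four binary covariates, and the identifiability of that design was left undecided.
Comparing the number of covariate patterns with the number of parameters does not settle such questions.

We make three contributions.
First, we characterize the supports on which the model is locally identifiable almost everywhere.
Second, as our main result, we characterize the supports on which it is globally identifiable up to exchange almost everywhere.
Both criteria are stated in terms of linear dependence among the support points, and neither needs a product structure.
Third, we apply the criteria to binary designs and to finite samples.
The characterizations assume that rational points are dense in the support, and the necessity part of the global one sets aside supports with exactly as many points as parameters.

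Section~\ref{sec:model} describes the model and earlier results.
Section~\ref{sec:main} states the characterizations, and Section~\ref{sec:designs} applies them.
Sections~\ref{sec:discussion} and~\ref{sec:conclusion} contain a discussion and a summary.
All proofs are in Appendix~\ref{apx}.

\section{Shared-Design Model}
\label{sec:model}

\subsection{Model Definition}

Let $d\ge2$, and let the covariate vector $x$, which includes the intercept, range over a set $\cX\subset\{1\}\times\R^{d-1}$.
With $F(t)=e^t/(1+e^t)$, the model for the response $y\in\{0,1\}$ is
\[
\mathbb{P}(y=1\mid x)=\pi_{\beta,\gamma}(x):=F(\beta^\top x)F(\gamma^\top x),
\qquad \beta,\gamma\in\R^d .
\]
We write $[\beta,\gamma]$ for the class $\{(\beta,\gamma),(\gamma,\beta)\}$.
The following notion of generic identifiability is standard for latent structure models \citep{allman}.

\begin{definition}
A pair $(\beta,\gamma)$ is \emph{identified on $\cX$} if $\pi_{\beta',\gamma'}=\pi_{\beta,\gamma}$ on $\cX$ implies $[\beta',\gamma']=[\beta,\gamma]$.
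The model is \emph{generically identifiable on $\cX$} if Lebesgue-almost every pair is identified on $\cX$.
\end{definition}

The competing pair $(\beta',\gamma')$ is unrestricted, so this is a global property.
It passes from a set to every larger set, and it is unaffected by an invertible affine recoding of the covariates.

\subsection{Prior Work on Identifiability}

\citet{tomo} split $x=(1,w,\xi)$ into a continuous part $w\in\R^r$, with $r\ge1$, and a discrete part $\xi\in\R^s$.
Their condition (C2) asks that the conditional support of $w$ contain an open set for each $\xi$ in an affinely spanning set.
Their main theorem states that $(\beta,\gamma)$ is then identified, provided that the two coefficient vectors of $w$ and their sum are pairwise distinct.
A revised version of their paper only requires the two vectors to differ, and retains (C2).

Discrete supports have been studied for related models.
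\citet{duan} gave a necessary and sufficient condition for logistic regression with constant misclassification rates, when the support is a Cartesian product.
On a binary cube, $1/\pi_{\beta,\gamma}$ has the form of an unnormalized restricted Boltzmann machine without visible biases.
The dimension of the machine with biases was determined by \citet{montufar}.

\section{Identifiability under General Support}
\label{sec:main}

\subsection{Support Conditions}

We use the following conditions, in which all subspaces are linear.
\begin{itemize}
\item[(S0)] The points of $\cX$ with rational coordinates are dense in $\cX$.
\item[(S1)] $|\cX\setminus U|\ge 2\codim U$ for every proper subspace $U$ of $\R^d$.
\item[(S2)] $|\cX\setminus U|\ge 2\codim U+1$ for every proper subspace $U$ of $\R^d$.
\item[(S3)] There are no proper subspaces $U_1,U_2$ with $U_1\oplus U_2=\R^d$ and $\cX\subset U_1\cup U_2$.
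\end{itemize}
Condition (S0) holds for indicators, counts and rounded measurements, as well as for open sets.
By the base packing theorem of \citet{edmonds}, (S1) says that $\cX$ contains two disjoint bases of $\R^d$, and (S2) says that this remains true after any one point is removed.
Condition (S3) says that $\cX$ spans $\R^d$ and that its matroid is connected.

These conditions are much weaker than (C2).
Under (C2), select $s+1$ affinely independent values of $\xi$, recode them as $0,e_1,\dots,e_s$, and take the union of the corresponding open pieces.
This set satisfies (S0), and every proper subspace misses infinitely many of its points.
If it were covered by $U_1\cup U_2$, each piece would lie in $U_1$ or in $U_2$.
The spans of all pieces contain the directions of $w$, so all pieces would lie in the same proper subspace, which is impossible.
Thus (S2) and (S3) hold.

\subsection{Main Results}

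We begin with the local problem.

\begin{proposition}
\label{prop:local}
Suppose that (S0) holds.
If (S1) holds, there are $2d$ points $x_j\in\cX$ such that the Jacobian matrix of $(\beta,\gamma)\mapsto(\pi_{\beta,\gamma}(x_j))_j$ is nonsingular almost everywhere.
If (S1) fails, almost every pair lies on a curve along which $\pi_{\beta,\gamma}|_{\cX}$ is constant.
\end{proposition}

Our main theorem solves the global problem.

\begin{theorem}
\label{thm:main}
Suppose that (S0) holds.
\begin{enumerate}
\item[(i)] If (S2) and (S3) hold, there is a nonzero real analytic function $D$ on $\R^{2d}$ such that every pair with $D(\beta,\gamma)\ne0$ is identified on $\cX$.
\item[(ii)] If $|\cX|\ne2d$ and (S2) or (S3) fails, there is a nonempty open set of pairs that are not identified on $\cX$.
\end{enumerate}
Hence, for $|\cX|\ne2d$, the model is generically identifiable on $\cX$ if and only if (S2) and (S3) hold.
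\end{theorem}

The inferential consequence drawn by \citet{tomo} extends accordingly.

\begin{corollary}
\label{cor:mle}
Suppose that $\mathbb{E}\|x\|<\infty$, that the support of $x$ contains a set satisfying (S0), (S2) and (S3), and that the model is correctly specified.
For every true pair $(\beta^*,\gamma^*)$ outside a closed null set, $[\beta^*,\gamma^*]$ is the only class that maximizes the expected log-likelihood.
\end{corollary}

Appendix~\ref{apx:local} proves Proposition~\ref{prop:local} and Theorem~\ref{thm:main}(ii), Appendix~\ref{apx:global} proves Theorem~\ref{thm:main}(i), and Appendix~\ref{apx:cor} proves the corollary.

The proofs for continuous supports use linear independence of exponential functions, which is not available on a finite set.
We proceed differently.
Two parameter pairs with the same generic probabilities give four critical points of one function $\beta\mapsto\sum_j\lambda_j\log F(\beta^\top x_j)$, where $\lambda$ is normal to the model.
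A change of variables turns two such critical points into three solutions of the likelihood equations of a scaled log-linear model, whose Galois group is symmetric.
By following the four points to the complex poles of $F$, we show that all their ordered pairs are Galois conjugate.
This symmetry is incompatible with the equality of the two products.

The criterion resembles those of rigidity theory, where redundancy and connectivity were introduced as necessary conditions by \citet{hendrickson}.
The closest analogue is due to \citet{sugiyama}, building on work of Dewar, Hewetson and Nixon.
For even $p\ne2$, a graph is generically globally rigid in the $\ell_p$-plane exactly when it is $2$-connected and contains two edge-disjoint spanning trees after the removal of any edge.
Their proof uses secant varieties of a cone.
The vectors $(\log F(\beta^\top x_j))_j$ do not form a cone, so that argument does not apply here.

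\section{Application to Common Designs}
\label{sec:designs}

\subsection{Binary Designs}

\begin{corollary}
\label{cor:binary}
The model is generically identifiable on $\{1\}\times\{0,1\}^s$ if and only if $s\ge4$.
\end{corollary}

The binary design of \citet{tomo} has $s=4$, so it is the smallest generically identifiable one.

The gap between (S1) and (S2) matters for sparse tables.
Start from those sixteen patterns, add a fifth indicator that is zero on all of them, and add two patterns on which it is one.
There are now $18$ patterns and $12$ parameters, and (S1) holds.
However, (S2) fails, so an open set of parameter pairs is not identified.
A third pattern on which the new indicator is one restores (S2), and the model becomes generically identifiable.

\subsection{Finite Samples with Continuous Covariates}

Condition (S0) can be dropped for almost every realization of continuous covariates.

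\begin{corollary}
\label{cor:sample}
Fix $\xi_1,\dots,\xi_n\in\Q^s$, and let $r\ge1$, $d=1+r+s$ and $n\ne2d$.
For almost every $(w_1,\dots,w_n)\in\R^{nr}$, the model is generically identifiable on $\{(1,w_k,\xi_k):1\le k\le n\}$ if and only if this set satisfies (S2) and (S3).
When $s=0$, the criterion reduces to $n\ge2d+1$.
\end{corollary}

The proofs of both corollaries are in Appendix~\ref{apx:cor}.

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:main} shows that, within its scope, generic identifiability can fail in only two ways.
Either a group of coefficients is seen through too few covariate patterns, or the design splits into two parts whose components can be exchanged separately.
Both obstructions can be checked from the design matrix before the model is fitted.

The results have three limitations.
First, the function $D$ is not explicit.
The theorem therefore does not decide the status of a prescribed pair, including the one simulated by \citet{tomo}, and under (C2) their explicit parameter condition remains more informative.
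Second, when $|\cX|=2d$ and (S1) and (S3) hold, we have not settled the global question in general, although we settle it for the three-dimensional cube.
Third, finite supports that are not affinely equivalent to rational ones are covered only in the almost-everywhere sense of Corollary~\ref{cor:sample}.

Identifiability also does not guarantee precise estimation.
Bounding the information matrix in terms of the design would help to explain the instability observed with binary covariates.

\section{Concluding Remarks}
\label{sec:conclusion}

A continuous covariate is not needed to identify the shared-design model up to exchange.
On rational supports, two disjoint bases characterize generic local identifiability.
Apart from supports of size $2d$, one point of redundancy together with connectivity characterizes generic global identifiability.

\appendix
\section{Proofs}
\label{apx}

\subsection{Notation and Preliminary Lemmas}

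We first reduce to finite rational sets.
Suppose that $\cX$ satisfies (S0) and some of (S1)--(S3).
Subspaces and finite sets are closed, so $\cX\cap\Q^d$ satisfies the same conditions.
For a finite subset of $\cX\cap\Q^d$, the subspaces of a given codimension that violate (S1), or (S2), form a Zariski closed subset of a Grassmannian.
The pairs that violate (S3) form a closed subset of the variety of complementary pairs.
These closed sets shrink as the finite subset grows, and they have empty intersection.
By the Noetherian property, some finite set $\{x_1,\dots,x_N\}\subset\cX\cap\Q^d$ satisfies the same conditions.
We fix such a set, satisfying at least (S1), and let $X$ be the matrix with rows $x_j^\top$.

Products, quotients and functions of vectors are taken coordinatewise.
Orthogonality refers to the bilinear form $\ip{a}{b}=\sum_ja_jb_j$.
A subspace is \emph{rational} if it is spanned by integer vectors.
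A property holds at a \emph{general} point if it holds outside a proper Zariski closed set, and at a \emph{very general} point if it holds outside countably many such sets.
Put
\[
L=X\C^d,\qquad T=\exp(L)\subset(\C^*)^N,\qquad g(A)=\frac{A}{1+A}.
\]
The space $L$ is rational, contains $\one$, and separates the coordinates.
Thus $T$ is an algebraic torus of dimension $d$ that contains $-\one$.
For $A=e^{X\beta}$ and $B=e^{X\gamma}$, the vector of event probabilities is $g(A)g(B)$.
We write a tangent vector $Au$ at $A$ simply as $u$, so that $\dlog g$ sends $u$ to $u/(1+A)$.

For $S\subset\{1,\dots,N\}$, let $L_S$ be the space of vectors in $L$ that vanish outside $S$, and let $L|_S$ be the projection of $L$ to $\C^S$.
Since $\dim L_S$ is the codimension of the span of $\{x_j:j\notin S\}$, we have, for $S\neq\emptyset$,
\begin{align}
&\text{(S1)}\ \Rightarrow\ 2\dim L_S\le|S|,\qquad
\text{(S2)}\ \Rightarrow\ 2\dim L_S<|S|, \label{eq:count}\\
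&\text{(S3)}\ \Rightarrow\ \dim L_S<\dim L|_S\quad\text{if } |S|<N. \label{eq:conn}
\end{align}
In particular, $L$ contains no coordinate vector $e_j$.

A \emph{setting} $(I,M,H)$ consists of an index set $I$, a rational subspace $M\subset\C^I$, and a coset $H$ of $\exp(M)$ on which no coordinate is identically $-1$.
For $A\in H$ with no coordinate equal to $-1$, put $W_A=M/(1+A)$.
Let $j_0$ be the minimum of $\dim(W_A\cap W_B)$, and define
\[
\cP=\{(A,B,\lambda):\ \dim(W_A\cap W_B)=j_0,\ \ \lambda\in\C^I,\ \ \lambda\perp W_A+W_B\}.
\]
This is a vector bundle over an open subset of $H\times H$, so it is smooth and irreducible.
Its dimension is $|I|+j_0$.

Two kinds of settings are called \emph{standard}.
The \emph{full setting} is $(\{1,\dots,N\},L,T)$.
If $x_i$ is a vertex of the convex hull of $x_1,\dots,x_N$, the \emph{setting at $i$} has $I=\{1,\dots,N\}\setminus\{i\}$, $M=L_I$ and $H=-\exp(M)$.
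In both, $H=-\exp(M)$, and $M$ contains an integer vector whose entries are positive and pairwise distinct.
In particular, $\exp(M)$ spans $\C^I$.

The first lemma is a classical residue argument, of the kind used by \citet{ax}.

\begin{lemma}
\label{lem:residue}
Let $Z$ be an irreducible variety over an algebraically closed field of characteristic zero, and let $f=(f_j)$ be nowhere vanishing regular functions on $Z$.
Let $E(f)$ be the span of the images under $\dlog f$ of the tangent spaces at the smooth points of $Z$.
Then $E(f)$ is rational.
If $\nu$ is a constant vector and $\ip{\nu}{\dlog f}$ is the differential of a rational function, then $\nu\perp E(f)$.
\end{lemma}

\begin{proof}
Let $E'$ be the span of the integer vectors $(\ord_Yf_j)_j$, where $Y$ runs over the prime divisors of a normal projective model of $Z$.
If $\ip{\nu}{\dlog f}$ is exact, its residues vanish, so $\nu\perp E'$.
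This applies to every $\nu\perp E(f)$, and hence $E'\subset E(f)$.
Conversely, if $n\perp E'$ is an integer vector, then $\prod_jf_j^{n_j}$ has no zeros or poles and is constant, so $n\perp E(f)$.
Therefore $E(f)=E'$.
\end{proof}

The next lemma converts the count \eqref{eq:count} into a bound on intersections.
It is a torus degeneration in the spirit of \citet{draisma}.

\begin{lemma}
\label{lem:degenerate}
In a standard setting, every subspace $E\subset\C^I$ satisfies
\begin{equation}
\label{eq:half}
2\dim(E\cap W_A)\le\dim E\qquad\text{for general }A\in H.
\end{equation}
Under (S2), the inequality is strict for $E\ne0$.
\end{lemma}

\begin{proof}
Let $\ell\in M$ have positive, distinct integer entries, and take $A=-t^{\ell}$ with $t\to\infty$.
Order the coordinates by decreasing $\ell_j$.
A row echelon basis of $E$ shows that $t^\ell E$ converges to a coordinate subspace $\C^S$ with $|S|=\dim E$.
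The subspace $(1+A)E=(1-t^{-\ell})t^\ell E$ has the same limit.
By upper semicontinuity, for large $t$,
\[
\dim(E\cap W_A)=\dim\bigl((1+A)E\cap M\bigr)\le\dim(\C^S\cap M)=\dim L_S .
\]
This bound is a Zariski open condition on $A$, and \eqref{eq:count} completes the proof.
\end{proof}

The third lemma adapts the contact locus argument for secant varieties \citep{chiantini}.

\begin{lemma}
\label{lem:dominant}
In any setting, suppose that \eqref{eq:half} holds for every rational $E$.
Then $j_0=0$.
If the inequality is strict for every rational $E\ne0$, the projection $\cP\to\C^I$ to $\lambda$ is dominant and generically finite.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the closure of the image of the projection.
Choose a very general $(A,B,\lambda)\in\cP$, so that $A$ and $B$ satisfy the assumed inequality for all rational $E$ simultaneously.
By generic smoothness, $\Lambda$ is smooth at $\lambda$, and $\cP\to\Lambda$ is smooth along the fiber over $\lambda$.
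This fiber is open in $Z\times Z$, where $Z=\{A':\lambda\perp W_{A'}\}$.
Hence $Z$ is smooth at $A$ and $B$, and its components $Z_1\ni A$ and $Z_2\ni B$ satisfy
\[
\dim Z_1+\dim Z_2=\codim\Lambda+j_0 .
\]
By symmetry, assume that $e:=\dim Z_1\ge\dim Z_2$.
Let $E=E(g|_{Z_1})$.
It is rational by Lemma~\ref{lem:residue}, and $\dim(E\cap W_A)\ge e$.

We claim that $E$ is orthogonal to every tangent vector $\dot\lambda$ of $\Lambda$ at $\lambda$.
Let $u$ be tangent to $Z_1$ at a general point $A'$.
The vector $\dot\lambda$ lifts to a tangent vector of $\cP$ at $(A',B,\lambda)$, with first component $\eta\in M$, say.
Differentiating the relation $\lambda/(1+A')\in M^\perp$ in these two directions gives
\[
\frac{\lambda A'u}{(1+A')^2}\in M^\perp,
\qquad
\frac{\dot\lambda}{1+A'}-\frac{\lambda A'\eta}{(1+A')^2}\in M^\perp .
\]
Pairing the first vector with $\eta$ and the second with $u$, we obtain $\ip{\dot\lambda}{u/(1+A')}=0$, which proves the claim.
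Consequently,
\[
2e\le2\dim(E\cap W_A)\le\dim E\le\codim\Lambda\le2e-j_0 .
\]
Thus $j_0=0$.
In the strict case we must have $E=0$, so $e=0$ and $\Lambda=\C^I$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:local} and Theorem~\ref{thm:main}(ii)}
\label{apx:local}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
The differential of the log-probabilities at $x_1,\dots,x_N$ has image $W_A+W_B$ in the full setting.
Under (S1), Lemmas~\ref{lem:degenerate} and~\ref{lem:dominant} show that this space has dimension $2d$ for general $(A,B)$.
Some minor of order $2d$ is therefore a nonzero meromorphic function on $\C^{2d}$, and it is nonzero almost everywhere on $\R^{2d}$.

Suppose that $U$ violates (S1).
The function $\pi_{\beta,\gamma}|_\cX$ is determined by the restrictions of the linear forms $\beta$ and $\gamma$ to $U$, together with its values on $\cX\setminus U$.
These data form an analytic map from $\R^{2d}$ to a space of smaller dimension.
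Its rank is locally constant almost everywhere, and the constant rank theorem supplies the curves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If $U_1,U_2$ violate (S3), exchange the restrictions of $\beta$ and $\gamma$ to $U_2$ and keep their restrictions to $U_1$.
This preserves the probabilities on $\cX$, and it changes the class whenever $\beta$ and $\gamma$ differ on both subspaces.
If (S1) fails, Proposition~\ref{prop:local} and its proof give the required open set.

It remains to consider the case where (S1) holds and $|\cX\setminus U|=2c$ for some $U$ of codimension $c\ge1$.
Since $|\cX|\ne2d$, we have $U\ne0$.
By (S1), our finite set contains all of $\cX\setminus U$.
Let $S$ index these $2c$ points.
The space $XU^\perp$ has dimension $c$ and lies in $L_S$, so it spans $L_S$ by \eqref{eq:count}.

Choose $\beta_0\in\R^d$ such that $A^0=e^{X\beta_0}$ satisfies the inequality in \eqref{eq:half}, in the full setting, for all rational $E$.
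This excludes only a null set.
Since $L_S/(1+A^0)\subset L/(1+A^0)$, semicontinuity shows that Lemma~\ref{lem:dominant} applies to the setting $(S,L_S,A^0|_S\exp(L_S))$.
Hence there are distinct $b,b'\in U^\perp$ at which the map
\[
U^\perp\times U^\perp\to\R^{2c},\qquad
(b,b')\mapsto\bigl(\pi_{\beta_0+b,\,\beta_0+b'}(x_j)\bigr)_{j\in S},
\]
has a nonsingular Jacobian matrix.
It is also nonsingular at $(b',b)$, where it takes the same value.

By the implicit function theorem, for every $(\beta,\gamma)$ near $(\beta_0+b,\beta_0+b')$ there is a pair $(\beta',\gamma')$ near $(\beta_0+b',\beta_0+b)$ such that $\beta'-\beta$ and $\gamma'-\gamma$ lie in $U^\perp$ and the probabilities on $\cX\setminus U$ agree.
The probabilities then agree on all of $\cX$, and $(\beta',\gamma')\ne(\beta,\gamma)$.
On the nonempty open subset where $\beta-\gamma\notin U^\perp$, we also have $(\beta',\gamma')\ne(\gamma,\beta)$.
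\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}
\label{apx:global}

Throughout this subsection, (S2) and (S3) hold.
Both conclusions of Lemma~\ref{lem:dominant} therefore hold in every standard setting.
We write
\[
\kappa=\frac{\lambda}{(1+A)(1+B)}.
\]
The first lemma excludes constant linear relations on $\kappa$.
Step~3 of its proof is an elementary form of the superadditivity of secant defects \citep{zak}.

\begin{lemma}
\label{lem:kappa}
In a standard setting, let $R$ be the space of $\rho\in M$ such that $\ip{\kappa}{\rho}$ vanishes identically on $\cP$.
Then $R=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: $R\subset(1+A)R+(1+B)R$ for general $(A,B)$.}
In the coordinates $(A,B,\kappa)$, the bundle $\cP$ is given by $\kappa\perp(1+A)M+(1+B)M$.
Its tangent vectors $(\eta,\eta',\dot\kappa)$ are the solutions of
\[
\dot\kappa(1+A)+\kappa A\eta\in M^\perp,\qquad
\dot\kappa(1+B)+\kappa B\eta'\in M^\perp,
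\]
and every $(\eta,\eta')\in M^2$ occurs.
Fix a very general point of $\cP$ and let $\rho\in R$.
Since $\rho$ is orthogonal to the whole fiber over $(A,B)$, we can write $\rho=(1+A)u+(1+B)u'$ with $u,u'\in M$.
For every tangent vector,
\[
0=\ip{\dot\kappa}{\rho}=-\ip{\kappa Au}{\eta}-\ip{\kappa Bu'}{\eta'}.
\]
Thus $\kappa Au$ and $\kappa Bu'$ lie in $M^\perp$, so $(u,u',0)$ is tangent to $\cP$.
By generic smoothness, it is tangent to the component $Z$, through our point, of the fiber of the projection to $\kappa$.

On $Z$ the vector $\kappa$ is constant and $\ip{\kappa(1+A)}{\dlog A}=0$, that is, $\ip{\kappa}{\dlog A}=-\mathrm{d}\ip{\kappa}{A}$.
By Lemma~\ref{lem:residue}, $u$ is a linear combination of integer vectors in $M$ that are orthogonal to $\kappa$.
Because the point is very general, each of these integer vectors belongs to $R$.
Hence $u\in R$, and likewise $u'\in R$.
The inclusion holds for very general $(A,B)$.
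It is a rank condition, so it holds for general $(A,B)$.

\emph{Step 2: reduction to a hyperplane.}
Suppose that $R\ne0$, and let $G=\exp(M)$.
Substituting $A=-A_1/A_0$ and $B=-A_2/A_0$ in Step~1, we obtain
\[
\Pi:=A_0R+A_1R+A_2R=(A_1-A_0)R+(A_2-A_0)R
\]
for general $(A_0,A_1,A_2)\in G^3$.
If $S$ is the union of the supports of the vectors in $R$, then $\dim\Pi\le2\dim L_S<|S|$.
Choose a minimal $J\subset S$ such that $\Pi|_J\ne\C^J$ for general triples, and from now on project all vectors and spaces to $\C^J$.
By minimality, $\Pi$ is a hyperplane whose normal vector $\nu$ has no zero entry.
Let $q=\dim R\ge1$.

Put $K_2=(A_0R+A_1R)^\perp$, and define $K_0$ and $K_1$ symmetrically.
These spaces contain $\nu$ and have a common dimension $m+1$, and $K_k$ does not depend on $A_k$.
If $m=0$, then $\nu\perp A_2R$ for all $A_2\in G$.
Since $G$ spans $\C^J$, this gives $\nu R=0$, which is false.
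Hence $m\ge1$.

\emph{Step 3: $q\ge3m$.}
The intersection of $(A_1-A_0)R$ and $(A_2-A_0)R$ has dimension $a:=2q-\dim\Pi$.
Multiplication by $(A_1-A_0)(A_2-A_0)$ embeds $\bigcap_kA_k^{-1}R$ into this intersection.
Since inversion preserves general triples, $\dim\bigcap_kA_kR\le a$.
Moreover, $A_0R+A_1R$ has codimension $m$ in $\Pi$.
It follows that $\dim(A_kR\cap A_lR)=a+m$ for $k\ne l$, and
\[
q-m=\dim\bigl(A_2R\cap(A_0R+A_1R)\bigr)
\ge\dim\bigl((A_2R\cap A_0R)+(A_2R\cap A_1R)\bigr)\ge2(a+m)-a .
\]
Therefore $q\ge3m$.

\emph{Step 4: $q\le3m-1$.}
The space $K=K_0+K_1+K_2$ has dimension at most $3m+1$.
Choose $\nu$ locally as a holomorphic function of the triple.
Its derivatives with respect to $A_k$ lie in $K_k$.
For $\rho\in R$, multiplying all three $A_k$ by $e^{t\rho}$ replaces $\nu$ by a scalar multiple of $\nu e^{-t\rho}$.
Differentiation at $t=0$ shows that $\nu R\subset K$.

The functionals $f_k=\ip{\cdot}{A_k}$ vanish on the $q$-dimensional space $\nu R$.
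It suffices to show that at least two of them are independent on $K$.
If $f_0|_{K_2}\ne0$ for general triples, then $f_0$ and $f_2$ are independent on $K_2$ for general $A_2$, because $\dim K_2\ge2$ and $G$ spans $\C^J$.
Otherwise, by symmetry, $f_k|_{K_l}=0$ whenever $k\ne l$.
Since $f_k|_{K_k}\ne0$ for general $A_k$, all three functionals are then independent.
In both cases $q\le3m-1$, contrary to Step~3.
\end{proof}

We next consider the map
\[
\Phi:(\C^*)^N\to(\C^N/L^\perp)\times\bigl((\C^*)^N/T\bigr),\qquad \Phi(z)=(z+L^\perp,\ zT),
\]
between varieties of dimension $N$.
Its fibers are the solution sets of the likelihood equations of scaled log-linear models \citep{amendola}.
We compute its monodromy by the classical method of combining double transitivity with a transposition \citep{harris,esterov}.

\begin{lemma}
\label{lem:monodromy}
The map $\Phi$ is dominant, and its monodromy group is the full symmetric group.
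Hence the variety of ordered triples of distinct points with a common image has at most one irreducible component that dominates the target.
\end{lemma}

\begin{proof}
The kernel of $\mathrm{d}\Phi$ at $z$ is $\{u\in L:zu\in L^\perp\}$.
Up to a unit, the Jacobian determinant is $\Psi(z)=\det(X^\top\operatorname{diag}(z)X)$.
Since $\Psi(\one)>0$, the map is dominant and generically finite.

\emph{Step 1: double transitivity.}
Two distinct points of a fiber have the form $z$ and $zA$, where $A\in T\setminus\{\one\}$ and $z(A-1)\in L^\perp$.
Let $S$ be the support of $A-1$.
Then $A$ lies in a group of dimension $\dim L_S$, and $z$ satisfies $\dim L|_S$ independent linear equations.
By \eqref{eq:conn}, the pairs with $|S|<N$ form a set of dimension less than $N$.
The pairs with $|S|=N$ form an open subset of a vector bundle over an open subset of $T$.
There is thus at most one dominant component of pairs, which is double transitivity.

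\emph{Step 2: ramification.}
By the same count, the pairs $(z,u)$ in which $u$ is a nonzero kernel vector with a zero entry form a set of dimension at most $N-1$.
As $u$ can be rescaled, the corresponding $z$ form a set of dimension at most $N-2$.
The hypersurface $\{\Psi=0\}$ is therefore the closure of the irreducible set
\[
Q=\{\mu/u:\ u\in L\cap(\C^*)^N,\ \mu\in L^\perp\cap(\C^*)^N\},
\]
which is nonempty because $\one\in L$ and no $e_j$ lies in $L$.
The pairs $(u,\mu)$ have dimension $N$, so the kernel at a general $z=\mu/u\in Q$ is the line $\C u$.

By the adjugate formula, the derivative of $\Psi$ along this kernel is a nonzero multiple of $\sum_jz_ju_j^3=\ip{\mu}{u^2}$.
This is nonzero for general $(u,\mu)$.
Otherwise $L$ would be an algebra that contains $\one$ and separates the coordinates, and so $L=\C^N$.
Thus $\Phi$ has a simple fold at $z$, and the closure $\Delta$ of $\Phi(Q)$ is a hypersurface.

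Since $\ip{u}{\mathrm{d}z}-\ip{\mu}{\dlog z}=0$ at $z$, the conormal line of $\Delta$ at $\Phi(z)$ is spanned by $(u,-\mu)\in L\times L^\perp$.
This line determines $z=\mu/u$.
A proper closed subset of $\{\Psi=0\}$ cannot dominate $\Delta$.
Hence a general point of $\Delta$ has exactly one ramified preimage, and that preimage is a simple fold.

\emph{Step 3: properness.}
We show that $\Phi$ is proper over a neighborhood of $\Phi(z)$ for very general $z=\mu/u\in Q$.
If not, there is a Laurent series arc $z(t)$ with $\Phi(z(t))\to\Phi(z)$ as $t\to0$ and $\ell:=\ord_tz(t)\ne0$.
Convergence modulo $T$ shows that $\ell\in L$, and that the vector $z^0$ of leading coefficients lies in $zT$.

Suppose that all $\ell_j\ge0$.
Then $z(0)-z\in L^\perp$, so $\ip{z}{\ell}=\ip{z(0)}{\ell}=0$.
Since $\ell$ is an integer vector and $z$ is very general, $\ell/u\in L$ for every $u\in L\cap(\C^*)^N$.
The functions $u\mapsto1/u_j$ are reciprocals of pairwise nonproportional linear forms, so they are linearly independent.
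It follows that $e_j\in L$ whenever $\ell_j\ne0$, a contradiction.

Suppose instead that $\min_j\ell_j<0$, and let $S$ be the set on which the minimum is attained.
The leading term of $z(t)$ must vanish modulo $L^\perp$, so $z^0$ belongs to $Y_S=\{z'\in(\C^*)^N:z'\one_S\in L^\perp\}$.
This irreducible set has dimension $N-\dim L|_S$.
It is invariant under the elements of $T$ that are constant on $S$, which form a group of dimension $d-\dim L|_S+1$.
Hence $\dim(TY_S)\le N-1$.
Since $z\in TY_S$ is general in $Q$, the sets $TY_S$ and $Q$ have the same closure.
Then $\Psi$ vanishes on $zT$, contrary to the nonzero derivative in Step~2.

A small loop around $\Delta$ therefore acts as a transposition.
A doubly transitive group that contains a transposition is the symmetric group.
The dominant components of the variety of triples correspond to the orbits of this group on ordered triples.
\end{proof}

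From now on, $\lambda_1,\dots,\lambda_N$ are indeterminates, and $\K$ is an algebraic closure of $\C(\lambda)$.
Define the set of critical points
\[
\Omega=\{A\in T(\K):\ A_j\ne-1\text{ for all }j,\ \ \lambda/(1+A)\perp L\}.
\]
We call an ordered pair $(A,B)$ of distinct elements of $\Omega$ \emph{regular} if $\ip{\kappa}{\rho}\ne0$ for every nonzero constant vector $\rho\in L$.

\begin{lemma}
\label{lem:conjugate}
Any two regular pairs are conjugate under $\operatorname{Gal}(\K/\C(\lambda))$.
\end{lemma}

\begin{proof}
For a regular pair, put
\[
z^{(0)}=\kappa,\qquad z^{(1)}=-\kappa A,\qquad z^{(2)}=-\kappa B .
\]
These points are distinct, and their ratios lie in $T$.
The differences $z^{(0)}-z^{(1)}=\lambda/(1+B)$ and $z^{(0)}-z^{(2)}=\lambda/(1+A)$ are orthogonal to $L$.
The three points therefore have the same image $b$ under $\Phi$.
Conversely,
\begin{equation}
\label{eq:inverse}
A=-\frac{z^{(1)}}{z^{(0)}},\qquad B=-\frac{z^{(2)}}{z^{(0)}},\qquad
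\lambda=\frac{(z^{(0)}-z^{(1)})(z^{(0)}-z^{(2)})}{z^{(0)}},
\end{equation}
so the triple has transcendence degree $N$ over $\C$.

We claim that $b$ also has transcendence degree $N$.
Otherwise, let $k$ be the algebraic closure of $\C(b)$ in $\K$.
One of the three points is not defined over $k$, so its locus over $k$ is a positive-dimensional irreducible subvariety $Z$ of $\Phi^{-1}(b)$.
Choose $z^*\in Z(k)$.
On $Z$, the form $\dlog z$ takes values in $L$ and $z-z^*$ is orthogonal to $L$.
Hence
\[
\ip{z^*}{\dlog z}=\ip{z}{\dlog z}=\mathrm{d}\ip{z}{\one}.
\]
Lemma~\ref{lem:residue} gives a nonzero integer vector $\rho\in L$ with $\ip{z^*}{\rho}=0$.
As $\kappa-z^*\perp L$, we obtain $\ip{\kappa}{\rho}=0$, contrary to regularity.

The triple is thus a generic point of the unique dominant component in Lemma~\ref{lem:monodromy}.
The triples of two regular pairs are consequently related by a $\C$-isomorphism of the fields that they generate.
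By \eqref{eq:inverse}, this isomorphism fixes $\lambda$ and carries one pair to the other.
It extends to an automorphism of $\K$.
\end{proof}

We will verify regularity by examining poles.
A \emph{valuation over $i$} is a valuation $v:\K^*\to\Q$ that extends the order of vanishing along $\lambda_i=0$.

\begin{lemma}
\label{lem:valuation}
If $v$ is a valuation over $i$ and $A\in\Omega$, then $v(1+A_j)\le0$ for $j\ne i$, and $v(1+A_i)\le1$.
\end{lemma}

\begin{proof}
Let $\mathcal{O}$ be the valuation ring, and write $\equiv$ for congruence modulo its maximal ideal.
Suppose that $\omega=\max_{j\ne i}v(1+A_j)>0$.
Choose $t\in\K$ with $v(t)=\omega$, and let $J=\{j:v(1+A_j)\ge\omega\}$.
For every integer vector $n\in L^\perp$ supported on $J$, we have $\prod_j\{1-(1+A_j)\}^{n_j}=1$, because $-A\in T$.
Expansion gives $\sum_jn_j(1+A_j)/t\equiv0$.
These vectors $n$ span $(L|_J)^\perp$, so there is $u\in L\otimes\mathcal{O}$ with $u_j\equiv(1+A_j)/t$ for all $j\in J$.
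If $v(1+A_i)>\omega$, then $u_i\equiv0$, and we subtract $u_i\one$ to arrange that $u_i=0$.

Now reduce the identity
\[
\sum_j\frac{\lambda_ju_jt}{1+A_j}=0 .
\]
The $i$th term reduces to zero in every case, and so do the terms with $j\notin J$.
We obtain $\sum_{j\in J\setminus\{i\}}\lambda_j\equiv0$.
This is impossible, since the sum is nonempty and has valuation zero.
This proves the first assertion.
The second follows from $\lambda_i/(1+A_i)=-\sum_{j\ne i}\lambda_j/(1+A_j)\in\mathcal{O}$.
\end{proof}

\begin{lemma}
\label{lem:pole}
Let $(A,B)$ be a regular pair, and let $x_i$ be a vertex of the convex hull.
There is a valuation $v$ over $i$ with $v(1+A_i)=v(1+B_i)=1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:conjugate}, it suffices to construct one regular pair with this property.
Consider the setting at $i$, and choose a general point $(A^0,B^0,\lambda^0)$ of its bundle $\cP$.
By Lemma~\ref{lem:dominant}, the projection to $\C^I$ is a local isomorphism there.
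Equivalently, the bilinear form $(u,\eta)\mapsto\ip{\lambda^0A^0/(1+A^0)^2}{u\eta}$ is nondegenerate on $M$, and so is the corresponding form for $B^0$.

Put $h(A,\lambda)=\sum_{j\in I}\lambda_j/(1+A_j)$.
The bundle $\{(A,\lambda):\lambda\perp W_A\}$ is irreducible of dimension $|I|$, so $\cP$ dominates it.
If $h$ vanished on $\cP$, we would therefore have $\one_I\in M$, and hence $e_i\in L$.
Thus $h(A^0,\lambda^0)\ne0$, and similarly $h(B^0,\lambda^0)\ne0$.

Regard $A^0$ and $B^0$ as points of $T$ with $i$th coordinate $-1$, and set $\lambda^0_i=0$.
Consider the following $d$ equations for $A\in T$, where $u$ runs over a basis of $M$:
\[
\sum_{j\in I}\frac{\lambda_ju_j}{1+A_j}=0,\qquad \lambda_i+(1+A_i)h(A,\lambda)=0 .
\]
Since $L=M\oplus\C\one$, they express $\lambda/(1+A)\perp L$ when $\lambda_i\ne0$.
At $(A^0,\lambda^0)$, the last equation has zero derivative along $M$ and nonzero derivative along $\one$.
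The Jacobian matrix with respect to $A$ is thus block triangular and nonsingular.
The same holds at $(B^0,\lambda^0)$.

The implicit function theorem gives distinct holomorphic solutions $A(\lambda)$ and $B(\lambda)$ near $\lambda^0$, which are algebraic over $\C(\lambda)$.
Both $1+A_i$ and $1+B_i$ equal $\lambda_i$ times a unit.
We embed the field generated by these solutions in $\K$ over $\C(\lambda)$, and extend the order of vanishing along $\lambda_i=0$ to a valuation $v$ of $\K$.

It remains to check regularity.
Suppose that $\ip{\kappa}{\rho}=0$ with $\rho\in L$.
The germ $\kappa_i$ has a pole along $\lambda_i=0$ and the other $\kappa_j$ are holomorphic, so $\rho_i=0$ and $\rho\in M$.
On $\lambda_i=0$, the two solutions parametrize a neighborhood of $(A^0,B^0,\lambda^0)$ in $\cP$.
Lemma~\ref{lem:kappa} then gives $\rho=0$.
\end{proof}

We can now prove the sufficiency of (S2) and (S3).

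\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\mathcal{B}\subset T\times T$ be the set of pairs $(A,B)$ for which some $(A',B')\in T\times T$, different from $(A,B)$ and $(B,A)$, satisfies
\begin{equation}
\label{eq:product}
g(A)g(B)=g(A')g(B'),
\end{equation}
where no coordinate of the four points equals $-1$.
This set is constructible.
It suffices to show that it is not Zariski dense.
Indeed, we can then take a nonzero regular function on $T\times T$ that vanishes on $\mathcal{B}$, and let $D(\beta,\gamma)$ be its squared modulus at $(e^{X\beta},e^{X\gamma})$.

Suppose that $\mathcal{B}$ is dense.
By Lemma~\ref{lem:dominant}, the generic point of $\cP$ in the full setting can be written as $(A,B,\lambda)$ with $A,B\in\Omega$.
The pair $(A,B)$ is regular by Lemma~\ref{lem:kappa}.
It is also a generic point of $T\times T$, so it has a partner $(A',B')$ over $\K$ as in \eqref{eq:product}.

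\emph{Step 1: $A,B,A',B'$ are distinct elements of $\Omega$.}
Since $j_0=0$, the vector $g(A)g(B)$ has transcendence degree $2d$ over $\C$.
By \eqref{eq:product}, $(A',B')$ is also a generic point of $T\times T$.
Take logarithmic differentials in \eqref{eq:product} and pair them with $\lambda$.
The left-hand side gives zero, so
\[
\Bigl\langle\frac{\lambda}{1+A'},\dlog A'\Bigr\rangle+\Bigl\langle\frac{\lambda}{1+B'},\dlog B'\Bigr\rangle=0 .
\]
With respect to a basis of $L$, the $2d$ components of $\dlog A'$ and $\dlog B'$ are linearly independent over $\K$.
Hence $A',B'\in\Omega$.
Genericity gives $A\ne B$ and $A'\ne B'$.
If the two pairs had a point in common, \eqref{eq:product} and the injectivity of $g$ would make them equal up to exchange.

\emph{Step 2: every ordered pair of these four points is regular.}
Let $x_i$ be a vertex, and take $v$ from Lemma~\ref{lem:pole}.
The $i$th coordinate of the left-hand side of \eqref{eq:product} has valuation $-2$.
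The number $v(g(A'_i))$ is negative only if $v(1+A'_i)>0$, and it then equals $-v(1+A'_i)$.
By Lemma~\ref{lem:valuation}, it is at least $-1$.
The same applies to $B'$, so $v(1+A'_i)=v(1+B'_i)=1$.

Form $\kappa$ from any two of the four points.
Then $v(\kappa_i)=-1$, whereas $v(\kappa_j)\ge0$ for $j\ne i$ by Lemma~\ref{lem:valuation}.
A relation $\ip{\kappa}{\rho}=0$ with $\rho\in L$ therefore forces $\rho_i=0$.
This holds at every vertex, and the vertices span $\R^d$, so $\rho=0$.

\emph{Step 3: the contradiction.}
Let $\Gamma$ be the Galois group of a finite Galois extension of $\C(\lambda)$ that contains the coordinates of the four points.
The ratio $g(A_1)/g(B_1)$ is transcendental over $\C$, so there is a homomorphism $\chi:\K^*\to\Q$ that does not vanish on it.
For $P\in\{A,B,A',B'\}$, define
\[
w(P)=\bigl(\chi(\tau g(P_1))\bigr)_{\tau\in\Gamma}\in\R^\Gamma .
\]
Then $w(A)\ne w(B)$.
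Replacing $P$ by $\sigma P$, for $\sigma\in\Gamma$, permutes the coordinates of $w(P)$ by $\tau\mapsto\tau\sigma$.
By Step~2 and Lemma~\ref{lem:conjugate}, the six Euclidean distances between the four vectors $w(P)$ are equal.
These vectors are thus the vertices of a nondegenerate regular tetrahedron, and they are affinely independent.
However, \eqref{eq:product} gives $w(A)+w(B)=w(A')+w(B')$, a contradiction.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:mle}, \ref{cor:binary}, and~\ref{cor:sample}}
\label{apx:cor}

\begin{proof}[Proof of Corollary~\ref{cor:mle}]
We use the same Kullback--Leibler argument as \citet{tomo}.
The log-likelihood is bounded in absolute value by a multiple of $1+\|x\|$, so its expectation is finite.
A pair maximizes this expectation exactly when $\pi_{\beta,\gamma}(x)=\pi_{\beta^*,\gamma^*}(x)$ almost surely.
By continuity, this equality holds on the whole support.
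Theorem~\ref{thm:main}(i) applies outside the closed null set $\{D=0\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Let $s\ge4$.
A subspace of codimension $c\le s$ contains at most $2^{s-c}$ points of the cube.
The inequalities $2^s-2^{s-c}\ge2c+1$ for $1\le c\le s$ and $2^s\ge2s+3$ give (S2).
The patterns $0,e_j,e_k,e_j+e_k$, with the intercept appended, form a minimal dependent set.
Such a set cannot be divided between complementary subspaces.
If (S3) failed, the patterns $0,e_1,\dots,e_s$ would therefore lie in one proper subspace, although they form a basis.
Hence Theorem~\ref{thm:main}(i) applies.
For $s\le2$, we have $2^s<2d$, and (S1) fails.

Let $s=3$, and order the values of the first two covariates as $00,10,01,11$.
Where the third covariate is zero, take the odds $A=(1,2,3,6)$ and $B=(2,3,2,3)$.
Where it is one, take $2A$ and $2B$.
This defines a parameter pair $\theta$.
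Interchanging the coefficients of the first two covariates gives an inequivalent pair $\theta'$ with the same eight probabilities.

We check that the Jacobian matrix at $\theta$ is nonsingular.
A kernel vector corresponds to $\zeta,\zeta'\in\R^4$ and scalars $a,b$ such that $\zeta(1+A)$ and $\zeta(1+B)$ are orthogonal to $\varepsilon=(1,-1,-1,1)$, and
\[
\zeta'(1+2A)-\zeta(1+A)=a\one,\qquad \zeta'(1+2B)-\zeta(1+B)=(a-b)\one .
\]
These two equations give $\zeta=b(1+2A)/(A-B)-2a\one$.
Then $\ip{\varepsilon}{\zeta(1+A)}=34b/3-4a$ and $\ip{\varepsilon}{\zeta(A-B)}=4b-4a$.
Both must vanish, so $a=b=0$ and $\zeta=\zeta'=0$.
The probability map is therefore open at $\theta$.
Every pair sufficiently near $\theta'$ has the same probabilities as a pair near $\theta$, and so it is not identified.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
The real field with exponentiation is o-minimal \citep{wilkie}.
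By cell decomposition, a set definable in this structure is Lebesgue null if and only if it has empty interior.
For a finite design, the set of pairs that are not identified is definable, uniformly in the design.
Generic identifiability, (S2) and (S3) are therefore definable conditions on $w=(w_1,\dots,w_n)$.
Consider the set of $w$ for which the $n$ points are distinct and the asserted equivalence fails.
It is definable, and it contains no rational point by Theorem~\ref{thm:main}.
Hence it has empty interior and is null.

If $s=0$, then for almost every $w$ a proper subspace of codimension $c$ contains at most $d-c$ of the points.
Conditions (S2) and (S3) follow when $n\ge2d+1$.
When $n<2d$, (S2) fails at $U=0$.
\end{proof}

\end{document}
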